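# The Asymptotic Sample Complexity of Bayesian Learning for Wide Gaussian Networks of Any Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term of the Bayesian learning curve of a fully connected network with Gaussian weights and Gaussian inputs. The depth is fixed, the input dimension and hidden widths grow in proportion, and the activation belongs to a class of Lipschitz functions that includes ReLU, GELU and tanh. Let $N$ be the number of weights and $m=\alpha N$ the number of examples. When first the widths and then $\alpha$ tend to infinity, the optimal algorithm errs with probability $(0.44\ldots+o(1))N/m$, a random consistent network errs with probability $(0.62\ldots+o(1))N/m$, and a new label carries $(1+o(1))N/m$ nats. These are the constants of a single perceptron. They do not depend on the depth, the proportions of the layers or the activation. We also obtain the constants under random label noise.

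## 1 Introduction

Suppose that a target concept is computed by a neural network with $N$ randomly drawn weights. A learner who knows the architecture and the prior sees $m$ random labeled instances and must classify another. How often will the best possible learner be wrong?

Haussler, Kearns and Schapire [12] studied this question for general concept classes. They bounded the mistake probabilities of the *Bayes* and *Gibbs* algorithms in terms of the information gained from a label, and in terms of the VC dimension. They then asked how far such bounds are from the truth for natural priors and instance distributions. Their test case was the perceptron with uniformly distributed weights and instances. There statistical physics gives $0.44N/m$ for the Bayes algorithm [19] and $0.62N/m$ for the Gibbs algorithm [11], when $N$ and then $m/N$ are large. The underlying formula has since been proved [4].

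Much less is known for multilayer networks. A ReLU network of depth $L$ has VC dimension $O(NL\log N)$ [5], so the results of [12] give a mistake probability of $O(NL\log N/m)$. Information-theoretic upper bounds for random networks appear in [14]. Amari [1] found an information gain of $N/m$ for a fixed regular machine as $m\to\infty$. That order of limits does not say whether any constant number of examples per weight is enough for the law to take effect in a large network.

Exact results are available for a bounded number of hidden units [2], for one hidden layer with quadratic activation [16], and for deep networks when $m$ is only proportional to the width [9, 6]. The closest work on our regime, in which $m$ is proportional to $N$, is that of Barbier, Camilli, Nguyen, Pastore and Skerk [3]. Their analysis uses the non-rigorous replica method, and with two or more hidden layers its assumptions exclude ReLU.

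We prove that the perceptron's constants hold at every fixed depth, for networks of proportional widths with Gaussian weights and inputs and any of the usual Lipschitz activations. The proof does not compute a free energy. We give the learner a *hint*, a noisy copy of the target weights, and show that the problem with the hint is scale invariant. We then show that a hint of suitable accuracy tells the learner almost nothing that the examples have not already told it.

## 2 Summary of results

Fix $L\ge1$ and $\Lambda\ge1$. The input dimension $n_0$ and the hidden widths $n_1,\dots,n_L$ lie in $[n/\Lambda,\Lambda n]$, and $n_{L+1}=1$. We let $n\to\infty$ along any sequence of such architectures.

The weights $W=(W_1,\dots,W_{L+1})$, with $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$, consist of $N=\sum_\ell n_\ell n_{\ell-1}$ independent standard Gaussians. Put $A_\ell=W_\ell/\sqrt{n_{\ell-1}}$ and
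$$y^0=x,\qquad z^\ell=A_\ell y^{\ell-1},\qquad y^\ell=\sigma(z^\ell),\qquad u=z^{L+1},\qquad f(x)=\mathbf 1[u(x)>0].$$

We call the activation $\sigma$ *admissible* if:

1. it is Lipschitz, not affine, and continuously differentiable outside a finite set;
2. $\sigma'$ has limits at $+\infty$ and at $-\infty$;
3. $\mathbf E\,\sigma'(aZ)\ne0$ for all $a>0$, where $Z$ is standard Gaussian.

ReLU, leaky ReLU, ELU, softplus, tanh, the logistic function, GELU and SiLU are all admissible.

The instances $x_i$ are independent standard Gaussian vectors. The label $Y_i$ is $f(x_i)$, flipped independently with a known probability $\nu\in[0,1/2)$. Let $S_m$ denote the first $m$ examples, and let
$$p_m=\Pr[f(x_{m+1})=1\mid S_m,x_{m+1}].$$
The Bayes algorithm predicts the more probable value of $f(x_{m+1})$. The Gibbs algorithm predicts with a network drawn from the posterior. Their probabilities of disagreeing with $f(x_{m+1})$, and the expected information gain from $Y_{m+1}$, are
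$$Bayes_m=\mathbf E\min(p_m,1-p_m),\qquad Gibbs_m=\mathbf E\,2p_m(1-p_m),\qquad \mathcal I_m=\mathbf E\,h(p_m).$$
Here $h(p)=H(\nu+(1-2\nu)p)-H(\nu)$, and $H$ is the binary entropy in nats. With $\Phi$ the standard normal distribution function, define
$$c_B=\frac{\sqrt{2/\pi}}{\int_{\mathbb R}h(\Phi(t))\,dt},\qquad c_G=\sqrt2\,c_B .$$
For $\nu=0$ we have $c_B\approx0.442$ and $c_G\approx0.625$.

Write $a(n,\alpha)\rightsquigarrow a$ to mean $\lim_{\alpha\to\infty}\limsup_{n\to\infty}|a(n,\alpha)-a|=0$.

**Theorem 1.** *For every fixed $L$, $\Lambda$, $\nu$ and admissible $\sigma$, with $m=\lfloor\alpha N\rfloor$,*
$$\frac mN\,Bayes_m\rightsquigarrow c_B,\qquad \frac mN\,Gibbs_m\rightsquigarrow c_G,\qquad \frac mN\,\mathcal I_m\rightsquigarrow1 .$$

Thus $(c_B+o(1))N/\epsilon$ examples are necessary and sufficient for expected error $\epsilon$, as $n\to\infty$ and then $\epsilon\to0$. Summing over trials, the expected cumulative mistakes of the two algorithms are $(c_B+o(1))N\ln(m/N)$ and $(c_G+o(1))N\ln(m/N)$, in the order of limits of the theorem. These are statements about examples and not about running time.

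Section 3 introduces the hint, and Section 4 establishes the Gaussian limits that we need. In Section 5 we show that, given an accurate hint, the mistake probabilities are nearly fixed multiples of the information gain. In Section 6 we show that the total information gain then depends asymptotically only on the product of $\alpha$ and the noise level of the hint. Section 7 bounds the value of the hint, using a stability theorem proved in the appendix. Section 8 combines these results.

## 3 Notational conventions

The letters $C,c,\gamma$ denote positive constants that may change from line to line. They depend only on $L,\Lambda,\nu,\sigma$ unless we say otherwise. Unmarked limits are taken as $n\to\infty$ with the other parameters fixed, and sample sizes are rounded down. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|F\|_2^2=\mathbf E_x\|F(x)\|^2$. The norms $\|A_\ell\|_{\rm op}$ have bounded moments and are at most $C$ with probability $1-O(e^{-cn})$. We set $\sigma'=0$ where it is undefined.

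For $0<\eta<1$ put $\rho=\sqrt{1-\eta^2}$. An *$\eta$-hint* is an array $\hat W$ such that
$$W=\rho\hat W+\eta\Delta,$$
where $\hat W$ and $\Delta$ are independent standard Gaussian arrays. Hats mark quantities computed with the weights $\hat W$. A superscript $\eta$, as in $p_m^\eta$ or $\mathcal I_m^\eta$, means that the learner also knows $\hat W$.

If $\mathcal G$ is concave, further conditioning can only decrease $\mathbf E\,\mathcal G(p_m)$. Hence all three learning curves are non-increasing in $m$, with or without a hint, and the hint can only lower them. Since $h(0)=h(1)=0$ and $h''\le-4(1-2\nu)^2$, we have
$$Gibbs^\eta_m\le Gibbs_m\le C\,\mathcal I_m. \tag{1}$$

The cumulative information gains are
$$\mathcal H_m=I(W;S_m)=\sum_{i<m}\mathcal I_i,\qquad \mathcal H_m^\eta=I(W;S_m\mid\hat W)=\sum_{i<m}\mathcal I_i^\eta .$$
The *value* of the hint after $m$ examples is $R_m(\eta)=I(W;\hat W\mid S_m)/N$. Expanding $I(W;S_m,\hat W)$ in both orders gives
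$$\mathcal H_m=N\ln(1/\eta)+\mathcal H_m^\eta-NR_m(\eta). \tag{2}$$
In particular $0\le R_m(\eta)\le\ln(1/\eta)$.

## 4 The outputs of wide networks are jointly Gaussian

We first recall the usual wide-network limit [18, 13]. Take finitely many standard Gaussian inputs, each a fixed linear combination of independent Gaussian vectors. Take finitely many weight arrays formed in the same way, and run each network on each input. We may also carry along directional derivatives, which obey
$$\dot z^{k+1}=\dot A_{k+1}\sigma(z^k)+A_{k+1}\big(\sigma'(z^k)\dot z^k\big).$$
Here products of vectors are coordinatewise, and $\dot A_{k+1}$ is either zero or an independent copy of $A_{k+1}$.

Given the first $k$ layers, the units of layer $k+1$ carry independent, identically distributed, centered Gaussian tuples. Their covariance is a linear function of the empirical second moments of the vectors $\sigma(z^k)$ and $\sigma'(z^k)\dot z^k$. Induction and the law of large numbers give the first of two facts.

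**(F1)** These covariances converge in probability to constants, obtained by replacing empirical averages with Gaussian expectations. The tuple at a given unit is therefore asymptotically Gaussian and asymptotically independent of the earlier layers. All its moments are bounded.

Suppose now that the inputs are conditionally independent and identically distributed, given the weights and possibly a base input. Their tuples converge to an exchangeable Gaussian sequence. Convergence of exchangeable sequences implies convergence of their directing measures [15, Chapter 3], which gives the second fact.

**(F2)** The conditional law of one such tuple, centered at its conditional mean, converges in probability to a fixed Gaussian law. Its conditional moments converge as well.

For a Gaussian pair with equal marginals and correlation $r$, the Hermite expansion gives $\mathbf E\,F(Z)F(Z')=\sum_ka_k^2r^k$. As $\sigma$ is not constant, a correlation in $[0,1)$ between two inputs stays in $[0,1)$ at every layer, and a positive correlation stays positive. In particular $\mathrm{Var}_x(u)\to s^2>0$, while $\mathbf E_xu$ has a Gaussian limit, possibly degenerate.

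With an $\eta$-hint, let $(Z_k,\hat Z_k)$ be the limit of $(z_j^k,\hat z_j^k)$ on a common input. Then
$$\mathbf E(Z_{k+1}-\hat Z_{k+1})^2=\mathbf E\big(\rho\sigma(Z_k)-\sigma(\hat Z_k)\big)^2+\eta^2\,\mathbf E\,\sigma(Z_k)^2,$$
so by induction
$$\mathbf E(Z_k-\hat Z_k)^2\le C\eta^2. \tag{3}$$

Samples from a posterior depend on one another in ways that (F1) does not cover. Each of them, however, has the prior as its marginal law, and this is enough.

**Lemma 2.** *Let $W^1,\dots,W^k$ be coupled arbitrarily, each having the prior law, and let $x$ be independent of them. Given the weights, the Prokhorov distance between the law of $(u^1(x),\dots,u^k(x))$ and the Gaussian law with the same mean and covariance tends to zero in probability.*

**Proof.** Convolve $\sigma$ with a Gaussian of width $\epsilon$. This changes $\sigma$ uniformly by $O(\epsilon)$. By induction over the layers, it changes $u$ by $O(\epsilon)$ in root mean square. We may therefore assume that $\sigma$ is smooth with bounded first and second derivatives.

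Let $J_\ell$ be the Jacobian of $z^\ell$ with respect to $x$. Then
$$\nabla^2u=\sum_{\ell=1}^LJ_\ell^{\mathsf T}\,\mathrm{diag}\Big(\sigma''(z^\ell)\,\frac{\partial u}{\partial y^\ell}\Big)J_\ell .$$
Fix $x$ and hidden weights with bounded operator norms. Each $\partial u/\partial y_j^\ell$ is then a centered Gaussian function of the output weights, with variance at most $C/n$. Hence $\mathbf E_x\|\nabla^2u\|_{\rm op}^4\to0$ in probability. Also $\sup_x\|\nabla u\|\le C$ with probability tending to one. Both properties pass to any fixed linear combination $F$ of the $u^i$.

Chatterjee's second order Poincaré inequality [8] bounds the total variation distance between $F(x)$ and the Gaussian of the same mean and variance by
$$\frac{2\sqrt5\,\big(\mathbf E_x\|\nabla F\|^4\big)^{1/4}\big(\mathbf E_x\|\nabla^2F\|_{\rm op}^4\big)^{1/4}}{\mathrm{Var}_xF}.$$
When the variance is small, both laws are close to the same point mass. In either case the characteristic functions agree in the limit. The means and covariances are tight, so the lemma follows. $\square$

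## 5 Relating the mistake probabilities to the information gain

Let $\mathcal G(p)$ be either $\min(p,1-p)$ or $2p(1-p)$. The integral $\int\mathcal G(\Phi(t))\,dt$ equals $\sqrt{2/\pi}$ in the first case and $2/\sqrt\pi$ in the second. Thus the constant
$$c_{\mathcal G}=\int\mathcal G(\Phi(t))\,dt\Big/\int h(\Phi(t))\,dt$$
is $c_B$ or $c_G$. The next argument uses the fact that a slowly changing information gain forces posterior correlations to be small, an idea found in [17, 20].

**Proposition 3.** *Let $\eta$ be sufficiently small, and let $m=m(n)$ satisfy $\mathcal I^\eta_m-\mathcal I^\eta_{m+1}\to0$. Then*
$$\limsup\big|\mathbf E\,\mathcal G(p_m^\eta)-c_{\mathcal G}\,\mathcal I_m^\eta\big|\le C\eta^2 .$$

**Proof.** Put $D=(S_m,\hat W)$. The difference in the hypothesis equals $I(Y_{m+1};Y_{m+2}\mid D,x_{m+1},x_{m+2})$. Label noise multiplies covariances by $(1-2\nu)^2$, so Pinsker's inequality gives, for independent instances $x$ and $x'$,
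$$\zeta:=\mathbf E\,\big|\mathrm{Cov}\big(f(x),f(x')\mid D,x,x'\big)\big|\to0 .$$
Let $f^1,f^2,\dots$ be independent posterior samples. Expanding the squares shows that
$$\mathbf E\,\mathrm{Var}(\mathbf E_xf^1\mid D)\le\zeta,\qquad \mathbf E\,\mathrm{Var}(\mathbf E_xf^1f^2\mid D)\le2\zeta .$$
In the limit, then, all the numbers $\mathbf E_xf^i$ coincide. So do all the numbers $\mathbf E_xf^if^j$ with $i\ne j$.

Pass to a subsequence along which the means and covariances of the $u^i$ converge in law, and apply Lemma 2. The function $\Phi$ is injective, and a Gaussian orthant probability is strictly increasing in the correlation. The limiting outputs therefore have a common mean $\beta$ and a common correlation $q$, both possibly random. By (F2) and (3), $1-q\le C\eta^2$ almost surely.

Since $\mathbf E(p_m^\eta)^k=\Pr[u^1>0,\dots,u^k>0]$, the method of moments shows that $p_m^\eta$ converges in law to $\Phi(t)$, where
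$$t=\frac{\beta/s+\sqrt q\,Z}{\sqrt{1-q}}$$
and $Z$ is an independent standard Gaussian. If $q=1$ the limit is $0$ or $1$, where both $\mathcal G$ and $h$ vanish. Otherwise, given $(\beta,q)$, the density $w$ of $t$ satisfies $|w'|\le C\eta^2$. By the definition of $c_{\mathcal G}$,
$$\int(\mathcal G-c_{\mathcal G}h)(\Phi(t))\,w(t)\,dt=\int(\mathcal G-c_{\mathcal G}h)(\Phi(t))\,\big(w(t)-w(0)\big)\,dt=O(\eta^2).\qquad\square$$

## 6 Learning with a hint is scale invariant

A learner with an $\eta$-hint is uncertain only about instances with $\hat u(x)=O(\eta)$. If we halve $\eta$ and double $m$, the number of such instances stays about the same. We show that the information they carry does too.

**Proposition 4.** *For all sufficiently small $\eta$, $\limsup\mathcal I_0^\eta\le C\eta$. Moreover, for every fixed $K>0$,*
$$\lim_{\eta,\eta'\to0}\ \limsup_{n\to\infty}\frac1N\Big|\mathcal H^{\eta}_{KN/\eta}-\mathcal H^{\eta'}_{KN/\eta'}\Big|=0 .$$

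**Proof.** Generate each instance as $x=\sqrt{1-\tau^2}\,x^\circ+\tau\xi$, where $x^\circ$ and $\xi$ are independent standard Gaussian vectors. Let $\dot z^k$ and $\dot u$ be the derivatives in the weight direction $\Delta$, taken at the weights $\hat W$ and the input $x^\circ$. Taking them at $x^\circ$ will let us vary $\hat u(x)$ while $\dot u$ stays fixed.

*Linearization.* Let $(Z_k,\hat Z_k,Z_k^\circ,\dot Z_k)$ be the limit of $(z_j^k(x),\hat z_j^k(x),\hat z_j^k(x^\circ),\dot z_j^k)$, and put
$$e_k=\eta^{-2}\,\mathbf E(Z_k-\hat Z_k-\eta\dot Z_k)^2 .$$
Then $e_1=O(\eta^2+\tau^2)$ and
$$e_{k+1}=\eta^{-2}\,\mathbf E\big[\rho\sigma(Z_k)-\sigma(\hat Z_k)-\eta\sigma'(Z^\circ_k)\dot Z_k\big]^2+\mathbf E\big[\sigma(Z_k)-\sigma(Z_k^\circ)\big]^2 .$$
As $\eta,\tau\to0$, both $Z_k$ and $\hat Z_k$ approach $Z_k^\circ$, whose law is a fixed nondegenerate Gaussian. The difference quotient of $\sigma$ between $Z_k$ and $\hat Z_k$ is bounded, and its difference from $\sigma'(Z_k^\circ)$ tends to zero in probability. By (3), the Gaussian variable $(Z_k-\hat Z_k)/\eta$ has bounded moments. Induction now gives $e_k\to0$ for every $k$.

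Define a simplified label by
$$f^\circ=\begin{cases}\mathbf 1[\hat u+\eta\dot u>0]&\text{if }|\hat u|\le T\eta,\\ \mathbf 1[\hat u>0]&\text{otherwise.}\end{cases}$$
Consider the Gaussian limit of $(u,\hat u,\dot u)$. There $\dot u$ is independent of $\hat u$, by the symmetry $\Delta\mapsto-\Delta$, and has a fixed positive variance. The variable $t=\hat u/\eta$ has density at most $C\eta$.

For small $\eta$, each of $f$ and $f^\circ$ differs from $\mathbf 1[t>0]$ with conditional probability at most $Ce^{-ct^2}$ given $t$. For $|t|\le T$, the conditional probability that $f\ne f^\circ$ tends to zero as $\eta,\tau\to0$.

The entropy of a bit conditional on a real variable is the infimum, over finite partitions into intervals, of its entropy conditional on the cell. Upper bounds for the Gaussian limit therefore bound the $\limsup$ in $n$. Integrating over $t$, we obtain
$$\limsup H(f\mid\hat u)\le C\eta,\qquad \limsup H(f\oplus f^\circ\mid\hat u)\le\epsilon\eta. \tag{4}$$
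The second bound holds for any given $\epsilon>0$, once $T$ is large and $\tau,\eta$ are small. The first proves the first assertion of the proposition. Fix such $T$ and $\tau$.

The quantity $\mathcal H_m^\eta+mH(\nu)$ is the entropy of the labels given the instances and $\hat W$. Revealing the $x_i^\circ$ does not change it. Replace $f$ by $f^\circ$ in every label, keeping the same label noise. By (4) and subadditivity of entropy, for $m=KN/\eta$ this changes the entropy by at most $\epsilon KN+o(N)$.

*Changing the scale.* By (F2), the law of $\hat u(x)$ given $(\hat W,x^\circ)$ is asymptotically Gaussian, with some mean $\mu=\mu(\hat W,x^\circ)$ and a fixed variance $s_\tau^2>0$. Couple $\hat u$, independently of $\Delta$, with a variable $\tilde u$ that has exactly this conditional law and satisfies $\tilde u-\hat u\to0$ in probability. Using $\tilde u$ in place of $\hat u$ changes $f^\circ$ with probability $o(1)$, and so changes the entropy by $o(N)$.

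Now put $t=\tilde u/\eta$. Examples with $|t|>T$ say nothing about $\Delta$. The others form a finite set $\Pi$ of pairs $(x^\circ,t)$, whose labels are noisy copies of $\mathbf 1[t+\dot u(x^\circ)>0]$. The information that these labels carry about $\Delta$ is a function of $(\hat W,\Pi)$ that does not involve $\eta$. Adding one pair changes it by at most $\ln2$.

Make the number of examples Poisson with mean $KN/\eta$, at a cost of $o(N)$. Given $\hat W$, the set $\Pi$ is then a Poisson process. Its intensity, relative to Gaussian measure in $x^\circ$ and Lebesgue measure on $[-T,T]$, is
$$KN\,w_\tau(\eta t-\mu),$$
where $w_\tau$ is the centered Gaussian density of variance $s_\tau^2$. The intensities for $\eta$ and $\eta'$ differ in $L^1$ by at most $CKNT^2\max(\eta,\eta')/s_\tau^2$. The two processes can be coupled so that this also bounds the expected size of their symmetric difference. Let $\eta,\eta'\to0$, and then $\epsilon\to0$. $\square$

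## 7 Bounding the value of the hint

The next theorem says that two networks which fit the same hint, and which disagree much less often than the hint allows, have much closer weights than the hint requires. Its proof is in the appendix.

**Theorem 5.** *For every $\eta_0\in(0,1)$ there are $C,\gamma>0$, depending also on $\eta_0$, with the following property. Let $0<\eta\le\eta_0$. Let $(W,W',\hat W)$ be coupled in any way such that $\hat W$ is an $\eta$-hint for $W$ and also for $W'$. Put $d=\limsup\Pr[f(x)\ne f'(x)]$, where $x$ is independent of the weights. Then*
$$\limsup\frac{\mathbf E\|W-W'\|^2}{N\eta^2}\le C\Big(\frac d\eta\Big)^{\gamma}.$$

Let $M_m(\eta)$ be the minimum mean square error in estimating $W$ from $S_m$ and an $\eta$-hint. It is at most $N\eta^2$. It also equals $\frac12\mathbf E\|W-W'\|^2$, where $W'$ is a posterior sample. The pair $(W',\hat W)$ has the same law as $(W,\hat W)$, and $\Pr[f\ne f']=Gibbs_m^\eta$, so Theorem 5 applies.

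An $\eta$-hint is a Gaussian channel with signal-to-noise ratio $\eta^{-2}-1$. The derivative of mutual information with respect to this ratio is half the minimum mean square error [10]. Therefore
$$R_m(\eta)=R_m(\eta_0)+\int_\eta^{\eta_0}\frac{M_m(\theta)}{N\theta^2}\,\frac{d\theta}\theta .$$
Put $G(\alpha)=\alpha\limsup\mathcal I_{\alpha N}$. Using (1), Theorem 5, Fatou's lemma and the substitution $k=\alpha\theta$, we find for $K/\alpha\le\eta_0$ that
$$\limsup R_{\alpha N}(K/\alpha)\le\ln\frac1{\eta_0}+\int_K^\infty\min\Big\{1,\;C\Big(\frac{G(\alpha)}k\Big)^\gamma\Big\}\frac{dk}k . \tag{5}$$

We first use (5) to show that $G$ is bounded. Take $\eta_0=1/2$, $K=1$, $\eta=1/\alpha$ and $m=\alpha N$, with $\alpha$ large. The right side of (5) is at most $C+\ln(1+G(\alpha))$. By monotonicity and (2),
$$m\,\mathcal I_{2m}\le\mathcal H_{2m}-\mathcal H_m\le m\,\mathcal I_0^\eta+NR_m(\eta).$$
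Proposition 4 now gives
$$G(2\alpha)\le C+2\ln(1+G(\alpha))$$
for all large $\alpha$. Since $G(\alpha)\le\alpha\ln 2$, iterating this inequality shows that $G$ is bounded.

Now let $\epsilon>0$. Choose $\eta_0$ with $\ln(1/\eta_0)\le\epsilon/2$. Then choose $K$ so large that the integral in (5) is at most $\epsilon/2$ for every $\alpha$. We conclude that for every $\epsilon>0$ there is a $K$ such that
$$\limsup R_{\alpha N}(K/\alpha)\le\epsilon\qquad\text{for all sufficiently large }\alpha. \tag{6}$$

## 8 The learning curves

We now prove Theorem 1. Fix $\lambda>1$ and $\epsilon>0$, take $K$ from (6), and put $\eta=K/\alpha$. Apply (2) at $(\alpha N,\eta)$ and at $(\lambda\alpha N,\eta/\lambda)$:
$$\frac{\mathcal H_{\lambda\alpha N}-\mathcal H_{\alpha N}}N=\ln\lambda+\frac{\mathcal H^{\eta/\lambda}_{\lambda\alpha N}-\mathcal H^\eta_{\alpha N}}N+R_{\alpha N}(\eta)-R_{\lambda\alpha N}(\eta/\lambda).$$
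Proposition 4 disposes of the second term on the right, and (6) bounds the last two. As $\epsilon$ is arbitrary,
$$\frac1N\sum\mathcal I_m\rightsquigarrow\ln\lambda. \tag{7}$$
Here and below, sums run over $\alpha N\le m<\lambda\alpha N$.

Next let $\mathcal L_m=\mathbf E\,\mathcal G(p_m)$ be either mistake probability. Given $\theta>0$, choose $\tilde{\mathcal G}\in C^2[0,1]$ with $|\mathcal G-\tilde{\mathcal G}|\le\theta h$. This only requires rounding the corner at $1/2$, if there is one. For a large constant $C_\theta$, the function $C_\theta h-\tilde{\mathcal G}$ is concave. Since $p_m$ is a conditional expectation of $p_m^\eta$, Jensen's inequality gives
$$0\le\mathcal L_m-\mathcal L_m^\eta\le2\theta\,\mathcal I_m+C_\theta(\mathcal I_m-\mathcal I_m^\eta).$$
By (2) and (6),
$$\sum(\mathcal I_m-\mathcal I_m^\eta)\le NR_{\alpha N}(\eta)\le\epsilon N+o(N).$$

The nonnegative differences $\mathcal I_m^\eta-\mathcal I_{m+1}^\eta$ sum to at most $\ln2$, so all but $O(\sqrt N)$ of them are at most $N^{-1/2}$. Proposition 3 applies along every sequence of indices with this property, and hence uniformly over them. Combining these estimates with (7), for large $\alpha$ we have
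$$\limsup\frac1N\Big|\sum(\mathcal L_m-c_{\mathcal G}\mathcal I_m)\Big|\le2\theta(1+\ln\lambda)+(C_\theta+c_{\mathcal G})\epsilon+\frac{C\lambda K^2}\alpha .$$
Let $\alpha\to\infty$, then $\epsilon\to0$, and then $\theta\to0$. This gives
$$\frac1N\sum\mathcal L_m\rightsquigarrow c_{\mathcal G}\ln\lambda. \tag{8}$$

Finally, $\mathcal L_m$ is non-increasing. Apply (8) to the window that begins at $\alpha N$ and to the window that ends there. In the limit, $\alpha\mathcal L_{\alpha N}$ lies between
$$\frac{c_{\mathcal G}\ln\lambda}{\lambda-1}\qquad\text{and}\qquad\frac{c_{\mathcal G}\ln\lambda}{1-1/\lambda}.$$
Letting $\lambda\downarrow1$ yields $\alpha\mathcal L_{\alpha N}\rightsquigarrow c_{\mathcal G}$. The same argument applied to (7) yields $\alpha\mathcal I_{\alpha N}\rightsquigarrow1$. $\square$

## 9 Conclusions and future research

For the networks considered here, the question of [12] has an exact answer at leading order. Once there are many examples per weight, the Bayes and Gibbs curves are those of a perceptron with the same number of weights. Neither the depth nor the logarithm in the VC bound appears. Three limitations suggest further work.

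**The onset of the law.** We have not estimated how large $\alpha$ must be in terms of the depth and the activation. Theorem 1 does not describe the phase transitions predicted at smaller $\alpha$ [3], or networks whose depth grows with their width.

**Threshold units.** The linearization in Section 6 fails for discontinuous activations, and the constants should change. For a committee of many threshold units, the physics calculation gives the coefficient $1.25$ [2].

**Efficient learning.** We do not know whether a polynomial time algorithm can approach these curves.

## Appendix

Here we prove Theorem 5. Constants may now depend on $\eta_0$.

The plan is to use the hint to find, for each hidden unit, an input direction that moves that unit by a constant amount and every other unit only slightly. A second difference in that direction then isolates the unit. Second differences along lines are also used to extract ReLU networks from exact queries [7, 21]. In our setting only approximate agreement on random instances is available, and the estimates must be uniform in the width.

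We begin by passing from labels to real outputs. Put
$$\delta=\limsup\mathbf E\min\{1,\|u-u'\|_2/\eta\}.$$

**Lemma 6.** *Under the hypotheses of Theorem 5, $\delta\le C(d/\eta)^\gamma$.*

**Proof.** By Lemma 2, along a subsequence we may replace $(u,u')/s$ by $(\beta+Z,\beta'+Z')$. Here $Z,Z'$ are standard Gaussians with correlation $\cos\theta$, the parameters $\beta,\beta'$ and $\theta\in[0,\pi]$ are random, and $\beta,\beta'$ have Gaussian tails.

Fix parameters with $|\beta|,|\beta'|\le b$, and let $d_0$ be the probability that the two signs differ. Then
$$d_0\ge|\Phi(\beta)-\Phi(\beta')|\ge ce^{-b^2/2}|\beta-\beta'|.$$
By the first inequality, replacing $\beta'$ with $\beta$ leaves a disagreement probability of at most $2d_0$. The derivative of a Gaussian orthant probability with respect to the correlation is the density at the corner. Hence this new probability equals
$$\frac1\pi\int_0^\theta\exp\Big(-\frac{\beta^2}{1+\cos t}\Big)dt\ \ge\ \frac{e^{-b^2}\theta}{2\pi}.$$
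It follows that $\|u-u'\|_2\le Ce^{b^2}d_0$. Thus $\delta\le Ce^{-cb^2}+Ce^{b^2}d/\eta$ for every $b$, and optimizing over $b$ proves the lemma. $\square$

We next set up the second differences. Put $\tilde x=(x+\xi)/\sqrt2$, with $\xi$ an independent standard Gaussian vector, and let $PF(x)=\mathbf E_\xi F(\tilde x)$. The operator $P$ multiplies the Hermite component $F_k$ of degree $k$ by $2^{-k/2}$. For scalar or vector $F$, the Cauchy–Schwarz inequality therefore gives
$$\|\nabla PF\|_2^2=\sum_kk2^{-k}\|F_k\|_2^2\le C\|PF\|_2\|F\|_2. \tag{9}$$

Fix a hidden layer $\ell$, and let $Z_k$ be the Gaussian limit of a coordinate of $z^k$. Put
$$\kappa=\rho^\ell\prod_{1\le k<\ell}\mathbf E\,\sigma'(Z_k),\qquad g_j=\kappa^{-1}(\hat A_\ell\cdots\hat A_1)^{\mathsf T}e_j ,$$
where $e_j$ is the $j$th coordinate vector. By admissibility and $\eta\le\eta_0$, we have $|\kappa|\ge c$. Define
$$D_{j,t}F(x)=\mathbf E_\xi\big[F(\tilde x+(t+1)g_j)-2F(\tilde x+tg_j)+F(\tilde x+(t-1)g_j)\big].$$
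This operator depends only on the hint, so it is the same for both networks.

Let $\mathcal E$ be the event that all $A_k,A_k',\hat A_k$ have operator norm at most $C$ and that $\|A_k-A_k'\|_{\rm op}\le C\eta$ for all $k$. Its complement has exponentially small probability. On $\mathcal E$ we have $\|g_j\|\le C$ and $\sum_j\langle g_j,v\rangle^2\le C\|v\|^2$ for every $v$.

Now $D_{j,t}F$ is a second difference of $PF$ in the direction $\sqrt2g_j$, so it is bounded by an integral of the directional derivative. A Gaussian shift satisfies $\mathbf E_x\|Q(x+v)\|\le e^{\|v\|^2/2}\|Q\|_2$ for any function $Q$. Together with (9), these facts give, on $\mathcal E$ and for $T\ge1$,
$$\frac1{n_\ell}\sum_j\int_{|t|\le T+1}\mathbf E_x\|D_{j,t}F\|\,dt\le e^{CT^2}\Big(\frac{\|PF\|_2\|F\|_2}n\Big)^{1/2}. \tag{10}$$

Let $r_j=\sqrt{n_\ell}\,\partial u/\partial y_j^\ell$, and put $\bar r_j=Pr_j$ and $\bar z_j=Pz_j^\ell$. The derivative $r_j$ is computed by a forward pass started from $\sqrt{n_\ell}\,e_j$, so Section 4 applies to it. By (F1), its values at finitely many inputs are asymptotically independent of the values of $z_j^\ell$.

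By (F2), given $(W,x)$, the variables $z^\ell_j(\tilde x)$ and $r_j(\tilde x)$ are therefore asymptotically independent Gaussians. The first has a fixed variance $s_\ell^2>0$. The conditional means $\bar z_j$ and $\bar r_j$ also have centered Gaussian limits. The limiting variance of $\bar r_j$ is
$$\prod_{\ell<k\le L}\mathbf E\,\sigma'(Z_k)\sigma'(Z_k')>0,$$
where $(Z_k,Z_k')$ is the limiting pair for two inputs of correlation $1/2$.

Define
$$\bar\sigma(z)=\mathbf E\,\sigma(z+s_\ell Z),\qquad \psi(z)=\bar\sigma(z+1)-2\bar\sigma(z)+\bar\sigma(z-1).$$
The function $\bar\sigma$ is Lipschitz, and (F2) gives
$$Py_j^\ell-\bar\sigma(\bar z_j)\to0\quad\text{in mean square.} \tag{11}$$

**Lemma 7.** *For each fixed $t$,*
$$\mathbf E\big\|D_{j,t}y^\ell-\psi(\bar z_j+t)e_j\big\|\to0,\qquad \mathbf E\big|\sqrt{n_\ell}\,D_{j,t}u-\bar r_j\psi(\bar z_j+t)\big|\to0 .$$
*These expectations do not depend on $j$ and are bounded uniformly in $t$ and $n$.*

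**Proof.** Call a random vector $v$ *diffuse* if $\mathbf Ev_i^4=O(n^{-2})$ uniformly in $i$. For a diffuse $v$ and any hidden layer $k$,
$$\mathbf E\big\|\sigma(z^k+v)-\sigma(z^k)-\sigma'(z^k)v\big\|^2\to0. \tag{12}$$
Indeed, the $i$th coordinate is $v_i\epsilon_i$ with $\epsilon_i$ bounded. Also $\epsilon_i\to0$ in probability, uniformly in $i$, because $v_i\to0$ and $z_i^k$ has a nondegenerate Gaussian limit. The Cauchy–Schwarz inequality gives (12).

As before, let $J_k$ be the Jacobian of $z^k$ at $x$. Consider a unit $i$ in a layer $k\le\ell$, other than unit $j$ of layer $\ell$. Then $(J_kg_j)_i$ is a linear form in row $j$ of $\hat A_\ell$. Its coefficient vector is independent of that row, and the norm of this vector has bounded moments. So these coordinates are diffuse.

For the remaining coordinate, put $\Gamma_0=I$ and $\Gamma_k=\mathrm{diag}(\sigma'(z^k))A_k\Gamma_{k-1}\hat A_k^{\mathsf T}$. Given the earlier layers, each diagonal entry of $A_k\Gamma_{k-1}\hat A_k^{\mathsf T}$ has mean $\rho\,\mathrm{tr}\,\Gamma_{k-1}/n_{k-1}$ and variance at most $C\|\Gamma_{k-1}\|_{\rm op}^2/n$. By induction,
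$$\frac{\mathrm{tr}\,\Gamma_k}{n_k}\to\rho^k\prod_{1\le i\le k}\mathbf E\,\sigma'(Z_i),\qquad\text{so}\qquad (J_\ell g_j)_j=\kappa^{-1}\big(A_\ell\Gamma_{\ell-1}\hat A_\ell^{\mathsf T}\big)_{jj}\to1 .$$
Applying (12) layer by layer, we obtain
$$y^\ell(x+tg_j)-y^\ell(x)=tv+\big[\sigma(z_j^\ell+t)-\sigma(z_j^\ell)\big]e_j+o(1). \tag{13}$$
Here $v$ does not depend on $t$, its norm has bounded moments, and the error tends to zero in Euclidean norm, in probability.

Above layer $\ell$, each weight matrix is independent of the displacement that enters it, so the displacement that leaves it is diffuse. By (12), the right side of (13) is carried to layer $L$ by the linear map $\partial y^L/\partial y^\ell$, again with error $o(1)$. The output weights are independent of this error. Hence
$$\sqrt{n_\ell}\,\big[u(x+tg_j)-u(x)\big]=tv'+r_j\big[\sigma(z_j^\ell+t)-\sigma(z_j^\ell)\big]+o(1), \tag{14}$$
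where $v'$ does not depend on $t$.

The hidden layers are Lipschitz and the output weights are independent of them, so all terms in (13) and (14) have bounded second moments. The errors therefore tend to zero in $L^1$. For the same reason, second differences of unit step are bounded in $L^1$ uniformly in $t$.

Apply (13) and (14) at $\tilde x$ and take second differences, which removes the terms linear in $t$. Average over $\xi$, using the conditional Gaussian limit of $(z_j^\ell(\tilde x),r_j(\tilde x))$. This gives both limits. Independence of $j$ follows from symmetry. $\square$

**Lemma 8.** *The function $\psi$ is real analytic and not identically zero. If $T\ge1$ and $|z|,|z'|\le T$, then for all real $r,r'$,*
$$\int_{|t|\le T+1}\big|r\psi(z+t)-r'\psi(z'+t)\big|\,dt\ \ge\ c\,|r|\min\{1,|z-z'|\}.$$

**Proof.** Analyticity comes from the Gaussian convolution. Since $\bar\sigma'$ has limits at $\pm\infty$, $\psi$ tends to zero there.

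Suppose that $\psi\equiv0$. Then $\bar\sigma(z+1)-\bar\sigma(z)$ is periodic and has a limit, so it is constant. Then $\bar\sigma'$ is periodic and has a limit, so it is constant too. Gaussian convolution is injective on functions of linear growth, so $\sigma$ would be affine. Hence $\psi\not\equiv0$.

By symmetry we may assume $|r|\ge|r'|$. It then suffices to show that, for $|\lambda|\le1$ and all real $b$,
$$Q(\lambda,b):=\int_{-1}^1|\psi(t)-\lambda\psi(t+b)|\,dt\ge c\min\{1,|b|\}.$$
If $Q(\lambda,b)=0$, then $\psi=\lambda\psi(\cdot+b)$ on the whole line. For $b\ne0$, iteration would give $\psi\equiv0$. So $(1,0)$ is the only zero of $Q$.

The functions $\psi$ and $\psi'$ are linearly independent, since no nonzero exponential vanishes at both ends of the line. Hence $Q\ge c(|1-\lambda|+|b|)$ near $(1,0)$. Finally, $Q\to\int_{-1}^1|\psi|>0$ as $|b|\to\infty$, uniformly in $\lambda$. Compactness completes the proof. $\square$

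**Proof of Theorem 5.** We first compare the smoothed inputs to the hidden units, and then the weights.

Fix $\ell\le L$, choose $j$ uniformly in layer $\ell$, and put $X=(\bar z_j-\bar z_j')/\eta$. Comparing each network with the hint, (F1) and (3) give $\limsup\mathbf EX^4\le C$.

Let $\mathcal B$ be the event that $\mathcal E$ holds and that
$$\|u-u'\|_2\le\eta,\qquad |\bar z_j|,|\bar z_j'|\le T,\qquad|\bar r_j|\ge e^{-T^2}.$$
Then $\limsup\Pr[\mathcal B^c]\le\delta+Ce^{-cT^2}$. On $\mathcal B$, Lemma 8 gives
$$\eta|X|\le CTe^{T^2}\int_{|t|\le T+1}\big|\bar r_j\psi(\bar z_j+t)-\bar r_j'\psi(\bar z_j'+t)\big|\,dt .$$
Lemma 7 applies to each network separately, whatever their coupling. It lets us replace the integrand by $\sqrt{n_\ell}\,|D_{j,t}(u-u')|$, with an error of $o(1)$ in expectation. By (10),
$$\limsup\mathbf E\big[|X|\mathbf 1_{\mathcal B}\big]\le e^{CT^2}\delta .$$
Therefore
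$$\limsup\mathbf E|X|\le e^{CT^2}\delta+C\big(\delta+e^{-cT^2}\big)^{1/2}.$$
Optimize over $T\ge1$ and use $\mathbf EX^2\le(\mathbf E|X|)^{2/3}(\mathbf EX^4)^{1/3}$. For every $\ell\le L$ this gives
$$\limsup\frac1n\,\mathbf E\|Pz^\ell-Pz'^\ell\|_2^2\le C\eta^2\delta^\gamma. \tag{15}$$

Now put $B=A_\ell-A_\ell'$ and $F=By^{\ell-1}$. If $\ell=1$, then $Pz^1-Pz'^1=Bx/\sqrt2$, and (15) bounds the sum of squares of the entries of $B$ directly. If $\ell\ge2$, then
$$PF=(Pz^\ell-Pz'^\ell)-A_\ell'(Py^{\ell-1}-Py'^{\ell-1}).$$
Using (11) at layer $\ell-1$, and (15) at layers $\ell$ and $\ell-1$, we get
$$\limsup\frac1n\,\mathbf E\|PF\|_2^2\le C\eta^2\delta^\gamma .$$
On $\mathcal E$ we also have $\|F\|_2\le C\eta\sqrt n$.

Choose $i$ uniformly in layer $\ell-1$, and use the operators $D_{i,t}$ and the function $\psi$ of that layer. By Lemma 7, on $\mathcal E$,
$$D_{i,t}F=\psi(\bar z_i+t)\,Be_i+o(1)\quad\text{in }L^1.$$
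When $|\bar z_i|\le T$ we have $\int_{|t|\le T+1}|\psi(\bar z_i+t)|\,dt\ge c$. On $\mathcal E$ we always have $\|Be_i\|\le C\eta$. Hence (10) gives
$$\limsup\mathbf E\|Be_i\|\le e^{CT^2}\eta\,\delta^{\gamma/4}+C\eta e^{-cT^2}.$$
Optimizing over $T$ and using $\|Be_i\|\le C\eta$ once more, we obtain $\limsup\mathbf E\|Be_i\|^2\le C\eta^2\delta^\gamma$, with a smaller $\gamma$.

Finally,
$$\frac{\mathbf E\|W_\ell-W'_\ell\|^2}N=\frac{n_{\ell-1}^2}N\,\mathbf E\|Be_i\|^2 ,$$
and $n_{\ell-1}^2\le CN$. The output layer has only $n_L=o(N)$ weights. Summing over the layers and applying Lemma 6 proves the theorem. $\square$
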